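\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Unconditional Convergence of Pseudo-Energy-Dissipative Lagrange Multiplier Methods under Sharp Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Lagrange multiplier (LM) schemes LLM-SOF and LLM-VOS of Li, Liu, Mao, Wei and Zhao are known to approach stationary points if the computed multipliers stay away from zero. We prove this lower bound for the unmodified schemes, for every admissible time step, without convexity or coercivity. Suppose that the curvature of the objective $f$ is at most $\ell(f)$, with $\ell$ nondecreasing. When the damping is bounded below, convergence is guaranteed if and only if $\int^\infty ds/\ell(s)=\infty$, and the gradients are then square summable. When the damping vanishes, we obtain the multiplier bound and convergence rates if $\ell(s)=o(s)$ and the stabilizing operator of LLM-SOF is positive definite. Counterexamples show that neither condition can be dropped. We also give conditions for convergence of the whole LLM-SOF sequence.
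\end{abstract}

\section{Introduction}
Gradient methods for non-convex problems are sensitive to the learning rate. Energy-stable methods address this difficulty by multiplying the gradient by a scalar chosen so that a modified energy decreases for every step size. However, the modified energy may decrease simply because the scalar tends to zero. A convergence proof must therefore control this scalar from below.

Examples include the energy-adaptive gradient method \cite{AEGD} and the scalar auxiliary variable (SAV) method \cite{LSZ}. Liu and Tian \cite{AGEM} proved the required lower bound for a momentum method with sufficiently small steps. Feng and Liu \cite{FL} allowed any step in a method without momentum, assuming a globally Lipschitz gradient and a shift of the objective that is large in terms of the step. The global result of Zhang et al.\ \cite{ZZL} for an SAV method with momentum assumes the lower bound. For second-order flows, Chen et al.\ \cite{CDILX} proved subsequential convergence of a convex-splitting scheme for every step, and the recent linear scheme of \cite{CLXY} is analyzed under a ratio-control hypothesis. The related WNGrad method converges from any initial step when the gradient is globally Lipschitz \cite{WWB}, but can diverge when it is only locally Lipschitz \cite{VP}.

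We consider the problem
\[
\min_{x\in\R^N}f(x),\qquad f^*:=\inf f>0,
\]
where positivity is arranged, as in \cite{Li}, by adding a constant. Li et al.\ \cite{Li} discretized the inertial system $\ddot x+\eta(t)\dot x=-\nabla f(x)$ by a linear LM-based second-order flow (LLM-SOF) scheme and a variable and operator splitting (LLM-VOS) scheme. Their main result \cite[Theorem 3.6]{Li} concerns coercive $C^1$ objectives and bounded damping coefficients $\eta_k$. It gives a stationary cluster point if $\eta_k\ge\omega/k$, and $\nabla f(x_k)\to0$ if $\eta_k\ge\epsilon_0>0$. Both conclusions assume that the multipliers satisfy
\begin{equation}\label{lower}
\xi_k\ge\delta_0>0\qquad\text{for all }k.
\end{equation}
This hypothesis concerns the entire output of the algorithm. In \cite{Li} it is noted that the multiplier may degenerate for large steps, and \eqref{lower} is enforced only by changing the scheme.

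We prove \eqref{lower} from conditions on $f$ of the form $\|\nabla^2f\|\le\ell(f)$. Our results are the following.
\begin{itemize}
\item \textbf{Convergence without a multiplier hypothesis.}
For both schemes and every time step allowed in \cite[Theorem 3.6]{Li}, the bound \eqref{lower} holds if $\eta_k\ge\epsilon_0$ and $\int^\infty ds/\ell(s)=\infty$. It holds for arbitrary bounded positive damping if $\ell(s)=o(s)$ and, for LLM-SOF, the stabilizing operator is positive definite (Theorem \ref{main}).
\item \textbf{Convergence rates.}
For $\eta_k\ge\epsilon_0$ we get $\min_{k<n}\|\nabla f(x_k)\|^2\le C/n$, with $C$ independent of $N$. This order is optimal for first-order methods even with Lipschitz gradients \cite{CDHS}. For $\eta_k\ge\omega/k$ the mean squared gradient tends to zero.
\item \textbf{Sharpness.}
If $\int^\infty ds/\ell(s)<\infty$, each scheme diverges on some smooth coercive objective in the class, whatever its parameters. For vanishing damping this already happens when $\ell$ grows linearly (Theorem \ref{sharp}).
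\end{itemize}

Section 2 recalls the schemes and states the assumptions. Section 3 proves the convergence results, and Section 4 constructs the counterexamples. Section 5 discusses the scope of the results.

\section{Linear LM-based schemes and assumptions}
We write $h=\Delta t$, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\E_k=f_k+\frac12\|v_k\|^2$, and assume throughout that $0<\eta_k\le\eta_{\max}$. Both schemes start from $\xi_0=1$ and $r_0=\E_0$. After computing a direction $z_{k+1}$, they take $\xi_{k+1}$ to be the unique positive solution of
\begin{equation}\label{energy}
v_{k+1}=\xi_{k+1}z_{k+1},\qquad
r_{k+1}:=\xi_{k+1}\E_k=r_k-h\eta_{k+1}\|v_{k+1}\|^2 .
\end{equation}
Here $r_k$ is the modified pseudo-energy of \cite{Li}. It follows that
\begin{equation}\label{basic}
0<r_{k+1}\le r_k\le\E_0,\qquad
\xi_k\le\bar\xi:=\frac{\E_0}{f^*},\qquad
\sum_{k\ge1}\eta_k\|v_k\|^2\le\frac{\E_0}{h}.
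\end{equation}
Since $\log(1+t)\le t$, we also have
\begin{equation}\label{log}
\log\frac{r_k}{r_{k+1}}\le h\eta_{\max}\frac{\|v_{k+1}\|^2}{r_{k+1}} .
\end{equation}

\subsection{The LLM-SOF scheme}
Let $h,S>0$ and let $\mathcal L$ be symmetric and positive semidefinite. With $z_0=v_0$, Algorithm 1 of \cite{Li} consists of \eqref{energy} and
\begin{equation}\label{sof}
A_{k+1}z_{k+1}=z_k-hg_k,\qquad x_{k+1}=x_k+hv_{k+1},\qquad
A_k:=(1+h\eta_k)I+Sh^2\mathcal L .
\end{equation}

\subsection{The LLM-VOS scheme}
Let $0<h<1$, $v_0=y_0-x_0$ and $a_k=1+h^2+h(1-h)\eta_k$. The updates in Algorithm 4 of \cite{Li} are \eqref{energy} and
\begin{equation}\label{vos}
\begin{aligned}
a_{k+1}z_{k+1}&=v_k-h(1-h)g_k,\\
y_{k+1}&=y_k+h\bigl((1-\eta_{k+1})v_{k+1}-\xi_{k+1}g_k\bigr),\\
x_{k+1}&=x_k+(1-\xi_{k+1})v_k+h(v_{k+1}+y_{k+1}-y_k).
\end{aligned}
\end{equation}
Eliminating $g_k$ from the first two lines, and then using the third, gives
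\begin{equation}\label{vos2}
(1-h)(y_{k+1}-y_k)=(1+h)v_{k+1}-\xi_{k+1}v_k,\qquad y_k-x_k=v_k .
\end{equation}

\subsection{Curvature conditions}
Let $\ell:[0,\infty)\to(0,\infty)$ be nondecreasing. We assume that $f\in C^1$ and
\begin{equation}\label{H}
\|\nabla f(x)-\nabla f(y)\|\le\ell\Bigl(\max_{[x,y]}f\Bigr)\|x-y\|,\qquad x,y\in\R^N .
\end{equation}
This holds if $\|\nabla^2f\|\le\ell(f)$, the self-bounding regularity used in \cite{CCST}. Every coercive $C^2$ function satisfies \eqref{H} for some $\ell$. We distinguish two cases.

\smallskip
\noindent\textbf{Case 1 (Arbitrary damping):} $\ell(s)/s\to0$ as $s\to\infty$ and, for LLM-SOF, $\mathcal L$ is positive definite.

\smallskip
\noindent\textbf{Case 2 (Damping bounded below):} $\eta_k\ge\epsilon_0>0$, and $\ell$ satisfies the Osgood condition
\begin{equation}\label{osgood}
\int_1^\infty\frac{ds}{\ell(s)}=\infty .
\end{equation}

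With the default choice $\mathcal L=I$ of \cite{Li}, Case 1 covers all objectives with Lipschitz gradient, such as the Rastrigin function, and all polynomials with positive definite leading form. Case 2 also allows $\ell(s)=C(1+s)$, and so covers the two-dimensional Rosenbrock function.

For LLM-SOF put $d=Sh^2\lambda_{\min}(\mathcal L)$ in Case 1 and $d=h\epsilon_0$ in Case 2. Then $d>0$ and
\begin{equation}\label{contract}
A_k\succeq(1+d)I,\qquad (1+d)\|z_{k+1}\|\le\|z_k\|+h\|g_k\| .
\end{equation}

\section{Convergence analysis}
We bound the velocities first, then the objective values, and then the multipliers. Up to Theorem \ref{main}, we assume \eqref{H} and one of the two cases. Constants depend only on $h$, $S$, the extreme eigenvalues of $\mathcal L$, $\eta_{\max}$, $\epsilon_0$, $\ell$, $f^*$, $\E_0$ and, for LLM-VOS, $f(y_0)$. We begin with a standard consequence of self-bounding regularity.

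\begin{lemma}\label{self}
For all $x$, we have $\|\nabla f(x)\|^2\le2f(x)\ell(f(x))$.
\end{lemma}
\begin{proof}
Let $g=\nabla f(x)\ne0$, $L=\ell(f(x))$ and $\varphi(t)=f(x-tg)$. Let $T\in(0,1/L]$ be maximal such that $\varphi\le\varphi(0)$ on $[0,T]$. By \eqref{H}, $\varphi(T)\le\varphi(0)-T\|g\|^2/2<\varphi(0)$. Hence $T=1/L$, and $\varphi(T)>0$ gives the claim.
\end{proof}

In Case 1, given $\varepsilon>0$, choose $Z\ge\sqrt{2\E_0}$ with $2\ell(s)\le\varepsilon^2s$ for $s\ge Z$, and put $\Phi=\max\{f,Z\}$. Lemma \ref{self} and integration along segments give
\begin{equation}\label{Phi}
\|\nabla f\|\le\varepsilon\Phi,\qquad \Phi(x)\le e^{\varepsilon\|x-y\|}\Phi(y).
\end{equation}

\begin{lemma}[Boundedness of the velocities]\label{vel}
For both schemes, $\|v_k\|\le R$ for some constant $R$. For LLM-SOF in Case 1, we also have $\|z_k\|\le Cf_k$.
\end{lemma}
\begin{proof}
Case 2 follows from \eqref{basic}, so consider Case 1. For LLM-VOS,
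\[
\|v_{k+1}\|\le\E_0\,\frac{\|v_k\|+\|g_k\|}{\E_k}.
\]
This is bounded, since $\sqrt{2f^*}\|v_k\|\le\E_k$ and $\|g_k\|\le Cf_k$ by \eqref{Phi}.

For LLM-SOF choose $\varepsilon$ with $e^{\varepsilon h\E_0}+h\varepsilon\le1+d$. We claim that $\|z_k\|\le e^{\varepsilon h\E_0}\Phi(x_k)$. This holds for $k=0$. If it holds for $k$, then \eqref{contract} and \eqref{Phi} give
\[
\|z_{k+1}\|\le\Phi(x_k),\qquad \|v_{k+1}\|\le\E_0\Phi(x_k)/f_k .
\]
If $f_k\le Z$, then $\Phi(x_k)=Z\le\Phi(x_{k+1})$. Otherwise $\|x_{k+1}-x_k\|\le h\E_0$, so $\Phi(x_k)\le e^{\varepsilon h\E_0}\Phi(x_{k+1})$. This proves the claim. Both bounds follow because $\Phi\le\max\{1,Z/f^*\}f$.
\end{proof}

The energy $r_k$ does not control $f_k$ when the multiplier is small, so we introduce a second functional $V_k$. We also define a polygonal path $\Gamma_k$ from $p_k$ to $p_{k+1}$ that contains $x_k$:
\[
\begin{array}{llll}
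\text{LLM-SOF:}&p_k=x_k,&\Gamma_k=[x_k,x_{k+1}],&V_k=f(x_k)^2+r_k\|z_k\|^2,\\[2pt]
\text{LLM-VOS:}&p_k=y_k,&\Gamma_k=[y_k,x_k]\cup[x_k,y_{k+1}],&V_k=f(y_k)^2.
\end{array}
\]
Weighting the momentum by the energy variable is an idea from \cite{AGEM}. Set
\[
\mu_k=\min_{\Gamma_k}f,\qquad m_k=\max_{\Gamma_k}f,\qquad w_k=\|v_k\|^2+\|v_{k+1}\|^2 .
\]
By \eqref{basic}, \eqref{sof} and \eqref{vos2}, the length of the path satisfies $|\Gamma_k|^2\le Cw_k$.

\begin{lemma}[Lyapunov inequality]\label{lyap}
For both schemes there are constants $c_1,C_1>0$ such that
\begin{equation}\label{key}
V_{k+1}-V_k\le-c_1\frac{\mu_k^2}{r_{k+1}}\|v_{k+1}\|^2+C_1m_k\ell(m_k)w_k .
\end{equation}
\end{lemma}
\begin{proof}
For LLM-SOF, \eqref{energy}, \eqref{sof} and \eqref{contract} imply
\[
2\E_k(g_k,x_{k+1}-x_k)=2r_{k+1}(z_k-A_{k+1}z_{k+1},z_{k+1})
\le r_k\|z_k\|^2-(1+2d)r_{k+1}\|z_{k+1}\|^2 .
\]
Let $\Delta f=f_{k+1}-f_k$. By \eqref{H} and Lemma \ref{self},
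\[
\Delta f\le(g_k,x_{k+1}-x_k)+\tfrac12h^2\ell(m_k)\|v_{k+1}\|^2,\qquad
(\Delta f)^2\le2h^2m_k\ell(m_k)\|v_{k+1}\|^2 .
\]
Since $-\Delta f\le f_k$, we also have
\[
f_{k+1}^2-f_k^2=2\E_k\Delta f-\|v_k\|^2\Delta f+(\Delta f)^2
\le2\E_k\Delta f+f_k\|v_k\|^2+(\Delta f)^2 .
\]
Combining these estimates with $z_{k+1}=\E_kv_{k+1}/r_{k+1}$ yields
\begin{equation}\label{keysof}
V_{k+1}-V_k\le-\frac{2d\E_k^2}{r_{k+1}}\|v_{k+1}\|^2
+h^2(\E_k+2m_k)\ell(m_k)\|v_{k+1}\|^2+f_k\|v_k\|^2 .
\end{equation}
This gives \eqref{key}, because $\mu_k\le\E_k\le m_k+R^2/2\le Cm_k$ and $\ell(m_k)\ge\ell(0)$.

For LLM-VOS write $\xi=\xi_{k+1}$ and $a=a_{k+1}$. By \eqref{vos} and \eqref{vos2},
\begin{align*}
h(1-h)^2(g_k,y_{k+1}-y_k)
&=\bigl(v_k-a\xi^{-1}v_{k+1},\,(1+h)v_{k+1}-\xi v_k\bigr)\\
&\le-\xi^{-1}\|v_{k+1}\|^2+(1+h+a)(v_k,v_{k+1}).
\end{align*}
Here $\xi^{-1}=\E_k/r_{k+1}\ge\mu_k/r_{k+1}$. Expanding $f$ at $x_k$ along both segments of $\Gamma_k$, we obtain
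\[
f(y_{k+1})-f(y_k)\le(g_k,y_{k+1}-y_k)+\tfrac12\ell(m_k)|\Gamma_k|^2
\le-\frac{\mu_k\|v_{k+1}\|^2}{h(1-h)^2r_{k+1}}+C\ell(m_k)w_k .
\]
Multiplication by $f(y_{k+1})+f(y_k)\in[2\mu_k,2m_k]$ proves \eqref{key}.
\end{proof}

In Case 2, \eqref{key} resembles an inequality of Bihari type \cite{Bihari}. However, $m_k$ depends on the new iterate, and one large step can cross many levels of $f$. The next proof treats such steps separately.

\begin{theorem}[Uniform boundedness of the objective]\label{bounded}
For both schemes there is a constant $M$ such that $m_k\le M$ for all $k$.
\end{theorem}
\begin{proof}
\textbf{Proof for Case 1:}
The lengths $|\Gamma_k|$ are bounded by Lemma \ref{vel}. Make a new choice of $\varepsilon$ in \eqref{Phi}, so small that
\[
\varepsilon|\Gamma_k|\le\log2\quad\text{for all }k,\qquad
\kappa:=2C_1\varepsilon^2\le\frac{c_1}{5\E_0}.
\]
Then $\Phi$ varies by at most a factor $2$ on each $\Gamma_k$. In particular, $m_k\le2\max\{f(p_k),Z\}$. Put
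\[
U_k=V_k+\kappa f(p_k)^2\|v_k\|^2 .
\]
Lemma \ref{vel} gives $f(p_k)^2\le U_k\le Cf(p_k)^2$.

If $f(p_k)\le2Z$, then $f(p_{k+1})\le4Z$ and $U_{k+1}\le16CZ^2$. If $f(p_k)>2Z$, then $\Phi=f>Z$ on $\Gamma_k$. Hence $m_k\le2\mu_k$ and $C_1m_k\ell(m_k)\le\kappa\mu_k^2$. Using $f(p_k)\ge\mu_k$ and $f(p_{k+1})\le2\mu_k$ together with \eqref{key}, we find
\[
U_{k+1}-U_k\le\Bigl(5\kappa-\frac{c_1}{\E_0}\Bigr)\mu_k^2\|v_{k+1}\|^2\le0 .
\]
Thus $U_k\le\max\{U_0,16CZ^2\}$ for all $k$, which bounds $f(p_k)$ and $m_k$.

\smallskip
\noindent\textbf{Proof for Case 2:}
By \eqref{basic}, $\sum_kw_k\le C$. Put $s_j=2^j\sqrt{2V_0}$, and suppose that some $m_k\ge s_J$. For $1\le j\le J$, let $k_j$ be the first index with $m_{k_j}\ge s_j$. We divide these $j$ into two groups.

The first group consists of those with $f(p_{k_j})\le s_j/2$. For such $j$, the path $\Gamma_{k_j}$ contains an arc from level $s_j/2$ to level $s_j$, in whose interior $s_j/2<f<s_j$. By Lemma \ref{self}, its length $l_j$ satisfies $s_j/2\le l_j\sqrt{2s_j\ell(s_j)}$. The arcs for different $j$ have disjoint interiors. Therefore
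\[
\sum_{\text{first group}}\frac{s_j}{\ell(s_j)}\le8\sum_jl_j^2\le8\sum_k|\Gamma_k|^2\le C .
\]

For the remaining $j$, summing \eqref{key} over $k<k_j$ gives
\[
\frac{s_j^2}{4}<V_{k_j}\le V_0+C_1\ell(s_j)\sum_{k:\,m_k<s_j}m_kw_k .
\]
Since $V_0\le s_j^2/8$, summation of a geometric series yields
\[
\sum_{\text{second group}}\frac{s_j}{\ell(s_j)}
\le8C_1\sum_kw_k\sum_{j:\,s_j>m_k}\frac{m_k}{s_j}\le16C_1\sum_kw_k\le C .
\]
Consequently,
\[
\int_{s_1}^{s_{J+1}}\frac{ds}{\ell(s)}\le\sum_{j=1}^J\frac{s_j}{\ell(s_j)}\le C .
\]
By \eqref{osgood}, this bounds $J$, and hence $\sup_km_k$.
\end{proof}

We can now bound the multipliers. Splitting the iteration at a stability threshold is a device from \cite{WWB}; see also \cite{FL}. Below the threshold, the negative term in \eqref{key} controls the decrease of $\log r_k$.

\begin{theorem}[Uniform positivity of the multiplier]\label{mult}
For both schemes there is a constant $\delta_0>0$ such that \eqref{lower} holds.
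\end{theorem}
\begin{proof}
We have $\|g_k\|\le G:=\sqrt{2M\ell(M)}$. For LLM-SOF, \eqref{contract} then gives $\|z_k\|\le\max\{\|v_0\|,hG/d\}$. Thus $V_k\le C$ for both schemes.

Put $c_2=c_1(f^*)^2$, $C_2=C_1M\ell(M)$ and $H_k=V_k+C_2\|v_k\|^2$. Then $0\le H_k\le\bar H$ for a constant $\bar H$, and \eqref{key} gives
\[
H_{k+1}-H_k\le-\Bigl(\frac{c_2}{r_{k+1}}-2C_2\Bigr)\|v_{k+1}\|^2 .
\]
Let $\rho=\min\{\E_0,c_2/(4C_2)\}$. Either $r_k\ge\rho$ for all $k$, or there is a last index $n$ with $r_n\ge\rho$. In the second case the bracket is at least $c_2/(2r_{k+1})$ for $k\ge n$, so
\[
\sum_{k\ge n}\frac{\|v_{k+1}\|^2}{r_{k+1}}\le\frac{2\bar H}{c_2}.
\]
By \eqref{log}, in either case $r_k\ge\rho\exp(-2h\eta_{\max}\bar H/c_2)$ for all $k$. It remains to note that $\xi_{k+1}\ge r_{k+1}/(M+R^2/2)$.
\end{proof}

We arrive at the main result.

\begin{theorem}[Unconditional convergence to stationary points]\label{main}
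Let $\inf f>0$, let $f$ satisfy \eqref{H}, and let $0<\eta_k\le\eta_{\max}$. Run LLM-SOF with any $h>0$, or LLM-VOS with any $0<h<1$, from any initial data. In each of the following cases, $f(x_k)\le M$ and $\xi_k\ge\delta_0>0$ for all $k$.

\smallskip
\noindent\textbf{Case 1 (Arbitrary damping):}
Suppose that $\ell(s)=o(s)$ and, for LLM-SOF, that $\mathcal L$ is positive definite. Then
\begin{equation}\label{weighted}
\sum_{k\ge1}\min\{\eta_k,\eta_{k+1}\}\|\nabla f(x_k)\|^2\le C .
\end{equation}
If $\eta_k\ge\omega k^{-\theta}$ with $\omega>0$ and $0<\theta\le1$, then
\begin{equation}\label{mean}
\frac1n\sum_{k=1}^n\|\nabla f(x_k)\|^2=o(n^{\theta-1}).
\end{equation}
If in addition $f$ is coercive, a subsequence of $\{x_k\}$ converges to a stationary point.

\smallskip
\noindent\textbf{Case 2 (Damping bounded below):}
Suppose that $\eta_k\ge\epsilon_0>0$ and $\int_1^\infty ds/\ell(s)=\infty$. Then
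\[
\sum_{k\ge0}\|\nabla f(x_k)\|^2\le C,\qquad
\min_{k<n}\|\nabla f(x_k)\|^2\le\frac Cn .
\]
In particular, $\nabla f(x_k)\to0$ and every cluster point is stationary. Moreover, $\{f(x_k)\}$ and $\{\xi_k\}$ have finite total variation, and hence converge.
\end{theorem}
\begin{proof}
The bounds on $f_k$ and $\xi_k$ are Theorems \ref{bounded} and \ref{mult}. As in \cite{Li}, we solve the first equation of \eqref{sof} or \eqref{vos} for $g_k$ and use $\|z_k\|\le\|v_k\|/\delta_0$. This gives
\begin{equation}\label{grad}
\|g_k\|^2\le Cw_k .
\end{equation}

\noindent\textbf{Proof for Case 1:}
Estimates \eqref{basic} and \eqref{grad} imply \eqref{weighted}. If $\eta_k\ge\omega k^{-\theta}$, then $\sum_k(k+1)^{-\theta}\|g_k\|^2<\infty$, and Kronecker's lemma gives \eqref{mean}. In particular, $g_k\to0$ along a subsequence. For coercive $f$ the set $\{f\le M\}$ is compact, so a further subsequence converges to a stationary point.

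\smallskip
\noindent\textbf{Proof for Case 2:}
Now $\sum_kw_k\le C$, so the gradient bounds follow from \eqref{grad}. Expansion at $x_k$ gives
\[
m_k-\mu_k\le2\|g_k\|\,|\Gamma_k|+\ell(M)|\Gamma_k|^2\le Cw_k .
\]
The paths $\Gamma_k$ and $\Gamma_{k+1}$ meet, so $|f_{k+1}-f_k|\le C(w_k+w_{k+1})$. Hence $f_k$ and $\E_k$ have finite total variation. So does $\xi_{k+1}=r_{k+1}/\E_k$, because $r_k$ is monotone and $\E_k\ge f^*$.
\end{proof}

\begin{rem}
If $\nabla f$ is locally Lipschitz and $\{x_k\}$ is bounded, no growth condition is needed. Take a smooth compactly supported $0\le\chi\le1$ that equals $1$ on an open ball containing the iterates. The function $f^*+\chi(f-f^*)$ produces the same iterates and has a Lipschitz gradient, so Theorem \ref{main} applies to it.
\end{rem}

We finish with two results on the whole LLM-SOF sequence. Their last steps are the classical arguments of Opial \cite{Opial} and \L ojasiewicz \cite{Loj}; see \cite{ABS} for the discrete form of the latter.

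\begin{theorem}[Convex objectives]\label{convex}
In Case 2, let $\eta_k$ be constant and let $f$ be convex with a minimizer. For every $h>0$, the LLM-SOF iterates converge to a minimizer, and $\sum_k(f_k-f^*)<\infty$.
\end{theorem}
\begin{proof}
The matrix $D=A_k-I$ is constant and positive definite. Put $u_k=x_k+hD^{-1}v_k$. By \eqref{sof},
\[
u_{k+1}-u_k=-h^2\xi_{k+1}D^{-1}g_k+e_k,\qquad e_k=h(\xi_{k+1}-\xi_k)D^{-1}z_k .
\]
Theorem \ref{main} gives $\sum_k\|e_k\|<\infty$. For a minimizer $x^*$ let $\alpha_k=\|u_k-x^*\|_D^2$, where $\|u\|_D^2=(Du,u)$. Convexity and \eqref{grad} imply $(g_k,u_k-x^*)\ge f_k-f^*-Cw_k$. Also $\|u_{k+1}-u_k\|_D^2\le Cw_k$. Therefore
\[
\alpha_{k+1}\le\alpha_k+\|e_k\|_D(1+\alpha_k)-2h^2\delta_0(f_k-f^*)+Cw_k .
\]
It follows that $\alpha_k$ converges and that $\sum_k(f_k-f^*)<\infty$. Since $u_k-x_k\to0$, the sequence $\{x_k\}$ is bounded, and its cluster points are minimizers. Taking $x^*$ to be one of them gives $\alpha_k\to0$.
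\end{proof}

\begin{theorem}[Large stabilization]\label{largeS}
Let \eqref{H} hold with any nondecreasing $\ell$, and let $\mathcal L$ be positive definite. Given $h>0$, $x_0$ and $v_0$, there is $S_0$ such that, for all $S\ge S_0$ and all bounded positive damping sequences, LLM-SOF satisfies \eqref{lower} and $\sum_k\|g_k\|^2<\infty$. If $f$ is also coercive and real analytic, then $\{x_k\}$ has finite length and converges to a stationary point.
\end{theorem}
\begin{proof}
Inequalities \eqref{contract} and \eqref{keysof} hold for every $\ell$, with $d=Sh^2\lambda_{\min}(\mathcal L)$. Put
\[
U_k=V_k+f_k\|v_k\|^2,\quad M=2\sqrt{U_0},\quad G=\sqrt{2M\ell(M)},\quad
\zeta=\frac{\|v_0\|+1+hG}{1+d}.
\]
Take $S$ so large that $\zeta\le1$ and $hG\bar\xi\zeta<M/2$. Suppose inductively that $U_k\le U_0$ and $\|z_k\|\le\|v_0\|+1$. Then $f_k\le M/2$, $\|z_{k+1}\|\le\zeta$ and $G|\Gamma_k|<M/2$. Since $\|\nabla f\|\le G$ on $\{f\le M\}$, we get $m_k<M$. By \eqref{keysof},
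\[
U_{k+1}-U_k\le-\Bigl(\frac{2d(f^*)^2}{r_{k+1}}-B\Bigr)\|v_{k+1}\|^2,
\]
where $B$ does not depend on $S$, $k$ or the damping. If also $d(f^*)^2\ge B\E_0$, then
\begin{equation}\label{descent}
U_k-U_{k+1}\ge d(f^*)^2\|v_{k+1}\|^2/r_{k+1}.
\end{equation}
This closes the induction. Summing \eqref{descent} and using \eqref{log} gives \eqref{lower} and $\sum_k\|v_k\|^2<\infty$. Then \eqref{grad} gives $\sum_k\|g_k\|^2<\infty$. Since $U_k$ decreases and $v_k,z_k\to0$, the values $f_k$ have a limit $f_\infty$, and $W_k:=U_k-f_\infty^2\downarrow0$.

For analytic $f$, the \L ojasiewicz inequality states that $|f(x)-f(\bar x)|^\nu\le C\|\nabla f(x)\|$ near each $\bar x$, for some $\nu\in[\frac12,1)$. Coercivity makes the cluster set compact, so a finite cover gives $|f_k-f_\infty|^\nu\le C\|g_k\|$ for all large $k$, with a single $\nu$. As $W_k\le C(|f_k-f_\infty|+\|v_k\|^2)$, we obtain $W_k^\nu\le C(\|v_k\|+\|v_{k+1}\|)$.

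If some $W_k=0$, the iterates are eventually constant by \eqref{descent}. Otherwise concavity and \eqref{descent} give, for some $c>0$ and all large $k$,
\[
W_k^{1-\nu}-W_{k+1}^{1-\nu}\ge\frac{c\|v_{k+1}\|^2}{\|v_k\|+\|v_{k+1}\|}
\ge\frac c4\bigl(3\|v_{k+1}\|-\|v_k\|\bigr).
\]
Summation shows that $\sum_k\|v_k\|<\infty$.
\end{proof}

\section{Sharpness results}
In each construction we prescribe the iterates and then fit an objective to them, a technique used for other methods in \cite{PB,VP}. The positive root in \eqref{energy} is unique. Hence a scheme reproduces any prescribed sequences that satisfy its equations with $\xi_k>0$.

\subsection{Necessity of the curvature and stabilization conditions}

\begin{lemma}[Interpolation]\label{interp}
Let $x_0<x_1<\cdots\to\infty$ and $0<f_0\le f_1\le\cdots\to\infty$, and let $g_k\in\R$ with $g_0<0$. Put $\Delta_k=x_{k+1}-x_k$ and $\beta_k=\Delta_k(|g_k|+|g_{k+1}|)$, and suppose that $\beta_k\le f_k/2$. Then there is a coercive $\phi\in C^\infty(\R)$, affine on $(-\infty,x_0]$, such that $\phi(x_k)=f_k$, $\phi'(x_k)=g_k$ and
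\[
\phi\ge\frac{f_k}{2},\qquad |\phi''|\le K\frac{f_{k+1}-f_k+\beta_k}{\Delta_k^2}\qquad\text{on }[x_k,x_{k+1}].
\]
Here $K$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $T_k(x)=f_k+g_k(x-x_k)$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Set $\phi=T_0$ to the left of $x_0$, and
\[
\phi=T_k+\chi\Bigl(\frac{x-x_k}{\Delta_k}\Bigr)(T_{k+1}-T_k)\qquad\text{on }[x_k,x_{k+1}].
\]
On this interval, $T_k,T_{k+1}\ge f_k-\beta_k$ and $|T_{k+1}-T_k|\le f_{k+1}-f_k+\beta_k$. The first bound gives the lower estimate and coercivity. The second, after two differentiations, gives the estimate of $\phi''$.
\end{proof}

One-dimensional examples suffice in this subsection. Indeed, for a unit vector $e$, chosen to be an eigenvector of $\mathcal L$ for LLM-SOF, the objective
\[
f(x)=\phi((x,e))+\tfrac12\ell(0)\|x-(x,e)e\|^2
\]
leaves the line $\R e$ invariant and inherits the bound $|\phi''|\le\ell(\phi)$.

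\begin{theorem}[Divergence beyond the thresholds]\label{sharp}
Fix either scheme, any admissible $h,S,\mathcal L$, and any bounded positive sequence $\{\eta_k\}$. Suppose that
\[
\text{\rm(a)}\ \int_1^\infty\frac{ds}{\ell(s)}<\infty,\qquad\text{or}\qquad
\text{\rm(b)}\ \eta_k\to0\ \text{ and }\ \liminf_{s\to\infty}\frac{\ell(s)}s>0 .
\]
Then there are a coercive $f\in C^\infty$ with $\inf f>0$ and $\|\nabla^2f\|\le\ell(f)$, and initial data, such that
\begin{equation}\label{div}
\xi_k\to0,\qquad f(x_k)\to\infty,\qquad\|x_k\|\to\infty .
\end{equation}
In case {\rm(a)} with $\inf_k\eta_k>0$, the gradients $\nabla f(x_k)$ are also unbounded.
\end{theorem}
\begin{proof}
There is $\gamma>0$ such that $\ell(s)\ge\gamma s$ for $s\ge1$. In (a) this follows from $s/(2\ell(s))\le\int_{s/2}^sdt/\ell(t)$. Let $\bar\eta_j=\sup_{k>j}\eta_k$. In (a) let $\mathcal J=\{0,1,2,\dots\}$. In (b) let $\mathcal J$ be an infinite set of nonnegative integers with $0\in\mathcal J$ and $\sum_{j\in\mathcal J}\bar\eta_j<\infty$. Below, $F\ge2$ is large, and constants do not depend on $F$ or $k$.

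\emph{Step 1: values and velocities.}
Put $s_0=F$. Let $s_{j+1}=2s_j$ for $j\in\mathcal J$, and $s_{j+1}=s_j$ otherwise. Define
\[
t_j=\frac{8K(s_{j+1}-s_j)}{h^2\ell(s_j/2)},\qquad
n_0=0,\qquad n_{j+1}=n_j+\lceil2^jt_j+2^{j/2}\rceil .
\]
Set $v_0=1$ and, for $n_j\le k<n_{j+1}$,
\[
v_{k+1}=2^{-j/2},\qquad f_k=s_j+\frac{k-n_j}{n_{j+1}-n_j}(s_{j+1}-s_j).
\]
Then $f_k\to\infty$, $f_k\le f_{k+1}\le2f_k$, $v_{k+1}\le v_k\le\sqrt2\,v_{k+1}$ and $\sum_kv_k=\infty$.

\emph{Step 2: multipliers.}
Since $n_j\ge j$,
\[
\sum_{k\ge1}\eta_kv_k^2\le\sum_j\bar\eta_j\bigl(t_j+2^{1-j/2}\bigr)\le C .
\]
In (a) the last bound follows from $\sum_js_j/\ell(s_j/2)\le4\int_{1/2}^\infty ds/\ell(s)$. In (b) it holds because $t_j\le16K/(\gamma h^2)$ on $\mathcal J$ and $t_j=0$ elsewhere.

Define $r_k$, $\xi_k$ and $z_k$ by \eqref{energy}, with $z_0=1$. For large $F$ we have $F/2\le r_k\le\E_0=F+\frac12$. Moreover $\E_0\le\E_k\le2f_k$, because $v_k=1$ for $k\le n_1$ and $f_k\ge2F$ afterwards. Hence
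\[
\frac{F}{4f_k}\le\xi_{k+1}\le\min\Bigl\{1,\frac{\E_0}{f_k}\Bigr\},\qquad
0<z_{k+1}\le\frac{4f_kv_{k+1}}{F}.
\]

\emph{Step 3: slopes and positions.}
Define $g_k$ by the first equation of \eqref{sof} or \eqref{vos}. Since $z_1\ge1=z_0=v_0$, we have $g_0<0$. Steps 1 and 2 give
\[
|g_k|+|g_{k+1}|\le Cf_kv_{k+1}/F .
\]
Put $x_0=0$ and $x_{k+1}=x_k+\Delta_k$, where $\Delta_k=hv_{k+1}$ for LLM-SOF. For LLM-VOS, in accordance with \eqref{vos2}, put $y_k=x_k+v_k$ and
\[
(1-h)\Delta_k=2hv_{k+1}+(1-h-\xi_{k+1})v_k\ge(2-\sqrt2)hv_{k+1}.
\]
For both schemes, $hv_{k+1}/2\le\Delta_k\le Cv_{k+1}$. In particular, $x_k\to\infty$.

\emph{Step 4: the objective.}
We have $\beta_k\le Cf_k\Delta_k^2/F$ and $\Delta_k\le C$. For large $F$, therefore, $\beta_k\le f_k/2$ and
\[
K\beta_k/\Delta_k^2\le\gamma f_k/4\le\tfrac12\ell(f_k/2).
\]
For $n_j\le k<n_{j+1}$, the choice of $t_j$ gives
\[
K(f_{k+1}-f_k)/\Delta_k^2\le\tfrac12\ell(s_j/2)\le\tfrac12\ell(f_k/2).
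\]
Lemma \ref{interp} now provides $\phi$ with $|\phi''|\le\ell(\phi)$, and \eqref{div} holds.

Finally, in (a) we have $z_{k+1}\ge f_kv_{k+1}/\E_0\ge2^{j/2}F/\E_0$ for $n_j\le k<n_{j+1}$. If $\inf_k\eta_k>0$, bounded gradients would make $z_k$ bounded, by \eqref{contract} or \eqref{vos}. Hence the gradients are unbounded.
\end{proof}

\begin{theorem}[Divergence with singular stabilization]\label{singular}
Let $\mathcal L$ be singular, $h,S,\omega>0$ and $\eta_k=\omega/k$. There are a positive coercive $f\in C^\infty$ with bounded Hessian, and initial data, for which LLM-SOF satisfies \eqref{div}.
\end{theorem}
\begin{proof}
Work on a line in $\ker\mathcal L$. Set $z_k=1$, $g_k=-\eta_{k+1}$ and $f_k=F(k+1)^{1/3}$, with $F\ge2$ large. The first equation of \eqref{sof} holds. Starting from $v_0=1$, define $v_k=\xi_k$ by \eqref{energy}. Then $\xi_{k+1}\le\E_0/f_k\le2(k+1)^{-1/3}$, and so
\[
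r_k\ge F-4h\omega\sum_{l\ge1}l^{-5/3}\ge F/2,\qquad \E_k\le2f_k .
\]
Thus $\Delta_k=h\xi_{k+1}$ lies between $\frac h4(k+1)^{-1/3}$ and $2h(k+1)^{-1/3}$. It follows that $\sum_k\Delta_k=\infty$, that $\beta_k\le4h\omega\le f_k/2$, and that $(f_{k+1}-f_k+\beta_k)/\Delta_k^2$ is bounded in $k$. Lemma \ref{interp} completes the proof.
\end{proof}

\subsection{Limits of the conclusions}
For $\eta_k=\omega/k$, the averaged statement \eqref{mean} cannot be replaced by $\nabla f(x_k)\to0$, even under all the hypotheses of \cite[Theorem 3.6, Case 1]{Li}.

\begin{theorem}[Recurring large gradients]\label{burst}
Let $N=2$, $\mathcal L=I$, $h,S,\omega>0$ and $\eta_k=\omega/k$. There are a positive coercive $f$ with Lipschitz gradient, and initial data, for which LLM-SOF satisfies \eqref{lower} but $\nabla f(x_k)\not\to0$.
\end{theorem}
\begin{proof}
We first describe a sum of bumps. Let $\psi$ be smooth, compactly supported in the open unit ball, and equal to $1$ near $0$. Suppose that the balls $B(c_i,\rho_i)$ are disjoint, $\rho_i\to0$ and $\|e_i\|\le C\rho_i$. Then
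\[
b(x)=\sum_i(e_i,x-c_i)\,\psi\bigl((x-c_i)/\rho_i\bigr)
\]
converges uniformly together with its gradient, and the partial sums have uniformly bounded Hessians. Thus $b$ is bounded, $\nabla b$ is Lipschitz, $b(c_i)=0$ and $\nabla b(c_i)=e_i$.

Let $q_i=2^i$ for $i\le0$ and $q_i=-2^{-i}$ for $i\ge1$. Let $n(k)$ be a point of $\{1,2,4,\dots\}$ nearest to $k$. Put
\[
i(k)=k-n(k),\quad\sigma_k=2^{-|i(k)|},\quad
\tau_k=\frac{\sigma_k}{k+1}+\frac1{(k+1)^2},\quad
x_k=\Bigl(q_{i(k)},\sum_{l=0}^k\tau_l\Bigr).
\]
Consecutive $\sigma_k$ differ by at most a factor $2$, and consecutive $\tau_k$ by at most a factor $4$. Summing over dyadic intervals gives $\sum_{l\ge k}\tau_l\le C/(k+1)$.

Set $v_0=z_0=0$, $v_k=(x_k-x_{k-1})/h$ and $f_k=F$. Constants below do not depend on the large number $F$. We have $\|v_k\|\le C(\sigma_k+\tau_k)$, and so $\eta_k\|v_k\|^2\le C\tau_k$. Hence \eqref{energy} defines $r_k$, $\xi_k$ and $z_k$ with
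\[
r_k\downarrow r_\infty\ge F/2,\qquad r_k-r_\infty\le C/(k+1),\qquad\xi_k\ge1/4 .
\]
Define $g_k$ by \eqref{sof}. For $i\in\mathbb Z$ put
\[
u_i=\frac{q_i-q_{i-1}}h,\qquad
\zeta_i=\frac{(F+u_{i-1}^2/2)u_i}{r_\infty},\qquad
\gamma_i=\frac{\zeta_i-(1+Sh^2)\zeta_{i+1}}h .
\]
Then $|\gamma_i|\le C2^{-|i|}$. We claim that $\|g_k-(\gamma_{i(k)},0)\|\le C\tau_k$.

If $k\ge2$ and $n(\cdot)$ is constant on $\{k-2,\dots,k+1\}$, then $v_l=(u_{i(l)},\tau_l/h)$ for $|l-k|\le1$. Dropping the second components, and replacing $r_l$ by $r_\infty$ and $\eta_{k+1}$ by $0$, turns $g_k$ into $(\gamma_{i(k)},0)$. The error is at most $C(\tau_k+\sigma_k/(k+1))$. For all other $k$ we have $|i(k)|\ge k/3-3$, so $\sigma_k\le C\tau_k$ and both vectors are $O(\tau_k)$. This proves the claim.

Build $b_1$ on $\R$ with centers $q_i$, radii $2^{-|i|}/4$ and slopes $\gamma_i$. Build $b_2$ on $\R^2$ with centers $x_k$, radii $\tau_k/6$ and gradients $g_k-(\gamma_{i(k)},0)$. In each family the balls are disjoint. With $R_0>\sup_k\|x_k\|$, and $x^{(1)}$ the first coordinate of $x$, set
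\[
f(x)=F+b_1(x^{(1)})+b_2(x)+(\|x\|-R_0)_+^2 .
\]
For large $F$ this function has the stated properties and generates the prescribed iterates. If $g_k\to0$, then \eqref{contract} would give $z_k\to0$ and hence $v_k\to0$. But $\|v_k\|\ge1/(2h)$ whenever $k$ is a large power of two.
\end{proof}

\begin{rem}\label{relaxed}
Theorem \ref{main} does not extend to the relaxed scheme \cite[Algorithm 2]{Li}, which resets $\xi_{k+1}$ to $\min\{\xi_k\E_{k-1},\E_{k+1}\}/\E_k$ after each step. We read its velocity as $v_{k+1}=(x_{k+1}-x_k)/h$. Take $f(x)=9+5x^2$, $h=S=\mathcal L=\eta_k=1$ and $(x_0,v_0)=(1,2)$. Then $z_1=-8/3$ and the provisional multiplier is $3/4$. Thus $(x_1,v_1)=(-1,-2)$, $\E_1=\E_0=16$ and $\xi_1=1$. By symmetry, $x_k=(-1)^k$ for all $k$.
\end{rem}

\section{Concluding remarks}
The multiplier bound assumed in \cite{Li} follows from growth conditions on the curvature, with no further restriction on the time step. For damping bounded below, Theorems \ref{main} and \ref{sharp} show that the Osgood condition is necessary and sufficient for a guarantee on the whole class \eqref{H}. For damping that tends to zero, the corresponding condition for \eqref{lower} is $\ell(s)=o(s)$, provided that $\mathcal L$ is positive definite and $\ell(s)/s$ has a limit in $[0,\infty]$.

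For vanishing damping we have not classified the functions $\ell$ with $\liminf\ell(s)/s=0<\limsup\ell(s)/s$. Our a priori bounds need a locally Lipschitz gradient, whereas the conditional theorem of \cite{Li} needs only a continuous one. The constants can be very large, and the rates do not establish acceleration. Adaptive time steps and stochastic gradients are not covered.

\end{document}
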